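# A Short Proof of the Tell-Tale Characterization of Learning with Anomalies from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the inference of indexed families from positive data when the final hypothesis may contain up to $a$ anomalies. Tabe and Zeugmann showed that such a family is learnable with respect to some hypothesis space if and only if it is learnable with respect to itself, and if and only if it has uniformly enumerable $a$-tell-tales. Their proof first constructs a new hypothesis space and a new learner that converges to supersets of the target. We show that both constructions can be dropped. It suffices to apply Angluin's locking argument to the pair formed by the current hypothesis and the set of observed strings it omits. The resulting proof is self-contained, needs no auxiliary lemma, and treats all $a\in\mathbb N\cup\{*\}$ at once. Convergence to supersets follows as a corollary.

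## 1 Introduction

Inductive inference studies how a general description can be recovered from a growing list of examples. In Gold's [7] model of language learning, the examples form a *text*, that is, an infinite list of all and only the strings of the target language. An *inductive inference machine* (abbr. IIM) reads the text and issues hypotheses, which have to converge to a correct one. For *indexed families* of uniformly recursive languages, Angluin [1] characterized learnability by the uniform enumerability of certain finite sets called *tell-tales* (cf., e.g., Lange, Zeugmann and Zilles [9] for a survey).

One may also allow the final hypothesis to misclassify at most $a$ strings or, if $a=*$, finitely many. Such errors are called *anomalies* (cf. Blum and Blum [3], Case and Smith [5], Case and Lynes [4]). The main theorem of Tabe and Zeugmann [10, Proposition 6] extends Angluin's characterization to every $a\in\mathbb N\cup\{*\}$, and shows that the target family can always serve as the hypothesis space. Further tell-tale characterizations were obtained by Baliga, Case and Jain [2] and, with emphasis on $a=*$, by Lange, Grieser and Zeugmann [8]. Recently, Cipriani, Ritter and San Mauro [6, Theorem 3.3] gave one for not necessarily computable learners that are correct up to an equivalence relation.

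The harder direction is to extract tell-tales from a learner. The classical argument locks the learner to a single hypothesis $H$ on a language $L$ and on all sublanguages $L'$ containing a certain finite set. If correctness is an equivalence relation, as for $a=0$, for $a=*$, and in [6], transitivity finishes the proof. For $1\le a<\infty$, however, the triangle inequality only bounds the distance between $L$ and $L'$ by $2a$. Tabe and Zeugmann remove the factor $2$ by a normalization [10, Lemma 2]. They merge the hypothesis space with the target family, define a second IIM that searches the merged space, and prove that it converges to a superset of the target. We know of no earlier proof of the full theorem that avoids such a normalization.

Our proof works with the given IIM and the given hypothesis space. Along with the hypothesis, we lock the finite set of observed strings that it omits. Then $L$ and $L'$ agree outside $H$. Hence every string of $L\setminus L'$ is an anomaly of $H$ with respect to $L'$, and there are at most $a$ of these.

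The other ingredients are classical. The learner in Theorem 1 and the search in Theorem 2 are Angluin's [1], and both are used in [10]. The search is an effective form of the locking sequence argument of Blum and Blum [3]. Collecting the data that contradict a hypothesis is familiar from patching arguments (cf. [4, 5]), and the normalization in [10] also uses the union of the hypothesis with the data. Our contribution is to apply the search directly to the hypothesis together with its patch.

Section 2 fixes the definitions, and Section 3 contains the complete proof. Section 4 compares it with the original one.

## 2 Preliminaries

Let $\mathbb N=\{0,1,2,\dots\}$, and let $\Sigma$ be a finite alphabet. A *language* is a subset of $\Sigma^*$. For $a\in\mathbb N\cup\{*\}$, we write $L=_aL'$ if $|L\triangle L'|\le a$. Here $\triangle$ is the symmetric difference, and $|A|\le *$ means that $A$ is finite.

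A ***text*** for $L$ is an infinite sequence $t$ of strings whose set of entries is $L$. Its initial segment of length $x+1$ is denoted by $t_x$. For finite sequences $\sigma$ and $\tau$, we write $\sigma^+$ for the set of entries of $\sigma$, and $\sigma\cdot\tau$ for the concatenation.

An ***indexed family*** is a sequence $\mathcal L=(L_j)_{j\in\mathbb N}$ of non-empty languages such that "$s\in L_j$" is decidable uniformly in $s$ and $j$. We put $range(\mathcal L)=\{L_j\mid j\in\mathbb N\}$. A text for $L_j$ can be computed from $j$: list $\Sigma^*$, and replace each string outside $L_j$ by the first string of $L_j$.

A ***hypothesis space*** is an enumerable sequence $\mathcal G=(G_k)_{k\in\mathbb N}$ of grammars for which membership in the generated languages is uniformly decidable. We write $H_k$ for the language generated by $G_k$. The space is ***class preserving*** for $\mathcal L$ if $\{H_k\mid k\in\mathbb N\}=range(\mathcal L)$.

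We regard an ***IIM*** as a total computable function $M$ from finite sequences of strings to $\mathbb N$. It ***converges*** to $k$ on $t$ if $M(t_x)=k$ for all sufficiently large $x$. This also covers machines that output hypotheses only from time to time. For such a machine, let $M(\sigma)$ be its last output within $|\sigma|$ computation steps on $\sigma$, or $0$ if there is none. Every final hypothesis is thereby preserved.

**Definition 1. (Gold [7], Case and Lynes [4])** *Let $a\in\mathbb N\cup\{*\}$. An IIM $M$ **infers $\mathcal L$ with $a$ anomalies with respect to $\mathcal G$** if, for every $L\in range(\mathcal L)$ and every text for $L$, it converges on that text to some $k$ with $H_k=_aL$.*

Following [10], we write $\mathcal L\in CLIM^a\text{-}TXT$ if such $M$ and $\mathcal G$ exist. We write $\mathcal L\in LIM^a\text{-}TXT$ if $\mathcal G$ can be chosen class preserving, and $\mathcal L\in PLIM^a\text{-}TXT$ if $\mathcal L$ itself can be chosen, so that $H_k=L_k$ for all $k$.

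## 3 Characterizing Inferability with Anomalies from Text

The characterization is stated in terms of the following finite sets.

**Definition 2. (Tabe and Zeugmann [10])** *An **$a$-tell-tale** for $L_j$ with respect to $\mathcal L$ is a finite set $Q\subseteq L_j$ such that every $L\in range(\mathcal L)$ with $Q\subseteq L\subseteq L_j$ satisfies $L=_aL_j$.*

We say that $\mathcal L$ has *uniformly enumerable $a$-tell-tales* if some effective procedure, given any $j$, enumerates an $a$-tell-tale $Q_j$ for $L_j$ with respect to $\mathcal L$. The procedure need not halt.

We begin with sufficiency, for which Angluin's learner works unchanged.

**Theorem 1.** *Let $a\in\mathbb N\cup\{*\}$, and let $\mathcal L$ be an indexed family with uniformly enumerable $a$-tell-tales. Then $\mathcal L\in PLIM^a\text{-}TXT$, witnessed by an IIM whose final hypothesis always contains the target language.*

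*Proof.* Let $Q_j^x$ be the part of $Q_j$ enumerated within $x$ steps.

> **IIM $M$:** "Given $t_x$, output the least $j\le x$ with $Q_j^x\subseteq t_x^+\subseteq L_j$, or $0$ if there is none."

Let $t$ be a text for $L\in range(\mathcal L)$. For fixed $j$, the sets $Q_j^x$ eventually equal the finite set $Q_j$, and the sets $t_x^+$ increase to $L$. So, for all sufficiently large $x$, the index $j$ passes the test if and only if
$$Q_j\subseteq L\subseteq L_j. \tag{1}$$
Every index of $L$ satisfies (1). Let $j_0$ be the least index that does. Since there are only finitely many $j\le j_0$, the IIM converges to $j_0$. Finally, $L\subseteq L_{j_0}$ by (1), and $L=_aL_{j_0}$ by Definition 2. □

Next we prove necessity, working directly with an arbitrary learner.

**Theorem 2.** *Let $a\in\mathbb N\cup\{*\}$. Every indexed family $\mathcal L\in CLIM^a\text{-}TXT$ has uniformly enumerable $a$-tell-tales.*

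*Proof.* Let $M$ infer $\mathcal L$ with $a$ anomalies with respect to $\mathcal G$. For every finite sequence $\sigma$, put
$$F(\sigma)=\bigl(M(\sigma),\ \sigma^+\setminus H_{M(\sigma)}\bigr).$$
This pair of a number and a finite set is computable from $\sigma$, because membership in the languages $H_k$ is uniformly decidable.

On any text $t$ for any $L\in range(\mathcal L)$, the IIM $M$ converges to some $k$ with $H_k=_aL$. The finitely many strings of $L\setminus H_k$ all appear in $t$. Therefore
$$F(t_x)=(k,\ L\setminus H_k)\quad\text{for all sufficiently large }x. \tag{2}$$

Given $j$, we enumerate $Q_j$ as follows.

> **Procedure $g$:** "Let $w_0,w_1,\dots$ be a text for $L_j$ computed from $j$. Put $\sigma_0=w_0$ and start with Stage $0$.
>
> **Stage $n$:** Enumerate the strings of $\sigma_n^+$. Search through all finite sequences $\tau$ with $\tau^+\subseteq L_j$ for one with $F(\sigma_n\cdot\tau)\ne F(\sigma_n)$. If one is found, put $\sigma_{n+1}=\sigma_n\cdot\tau\cdot w_{n+1}$ and go to Stage $n+1$."

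If every stage ended, the sequences $\sigma_n$ would build a text for $L_j$ on which $F$ changes infinitely often, contrary to (2). Hence some Stage $n$ never ends, and $Q_j=\sigma_n^+$ is a finite subset of $L_j$. Let $k=M(\sigma_n)$.

Now let $L\in range(\mathcal L)$ satisfy $Q_j\subseteq L\subseteq L_j$. Then $\sigma_n$ extends both to a text for $L$ and to a text for $L_j$. Since Stage $n$ never ends, $F$ keeps the value $F(\sigma_n)$ along both extensions. In particular, $M$ converges to $k$ on both, so $H_k=_aL$. Applying (2) to the two texts gives
$$L\setminus H_k=L_j\setminus H_k .$$
Thus every string of $L_j\setminus L$ belongs to $H_k$, and
$$L_j\triangle L\;=\;L_j\setminus L\;\subseteq\;H_k\setminus L\;\subseteq\;H_k\triangle L .$$
Consequently $L=_aL_j$, and $Q_j$ is an $a$-tell-tale for $L_j$. □

Note that the second component of $F$ cannot be left out. Let $u,v,w$ be distinct strings, and let the family consist of $\Sigma^*$ and $\Sigma^*\setminus\{u,v\}$. The IIM that always conjectures $\Sigma^*\setminus\{u\}$ infers this family with one anomaly. Its hypothesis is locked by the one-term sequence $w$, but $\{w\}$ is not a $1$-tell-tale for $\Sigma^*$. Locking $F$ forces $u$ into the enumerated set.

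The two theorems give the full characterization.

**Theorem 3. (Tabe and Zeugmann [10, Proposition 6])** *For every $a\in\mathbb N\cup\{*\}$ and every indexed family $\mathcal L$, the following are equivalent.*

(i) *$\mathcal L$ has uniformly enumerable $a$-tell-tales.*

(ii) *$\mathcal L\in PLIM^a\text{-}TXT$.*

(iii) *$\mathcal L\in CLIM^a\text{-}TXT$.*

*Proof.* Theorem 1 gives (i) ⇒ (ii), condition (ii) is a special case of (iii), and Theorem 2 gives (iii) ⇒ (i). □

Finally, we recover the independence of the hypothesis space, together with the normalization on which the original proof rests (cf. [10, Corollary 4 and Lemma 2]).

**Corollary 4.** *Let $a\in\mathbb N\cup\{*\}$, let $\mathcal L\in CLIM^a\text{-}TXT$, and let $\mathcal G$ be any class preserving hypothesis space for $\mathcal L$. Then some IIM infers $\mathcal L$ with $a$ anomalies with respect to $\mathcal G$ and always converges to a superset of the target. In particular,*
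$$PLIM^a\text{-}TXT=LIM^a\text{-}TXT=CLIM^a\text{-}TXT.$$

*Proof.* Membership in $CLIM^a\text{-}TXT$ depends only on the range of a family. So we may apply Theorem 2 and then Theorem 1 to the indexed family $(H_k)_{k\in\mathbb N}$. □

Both steps are effective. Hence a program for the new IIM can be computed from programs for the given IIM and for the membership tests involved.

## 4 Conclusion

We have reproved the characterization of learning with anomalies for all $a\in\mathbb N\cup\{*\}$, including the effective enumeration of the tell-tales and with no loss in the number of anomalies.

The necessity proof in [10] has four parts: a merged hypothesis space, a second IIM that compares finite truncations of languages, a convergence proof for that IIM by case analysis, and Angluin's search. Only the search is kept here. The other three parts are replaced by the definition of $F$ and observation (2). The sufficiency proof remains the classical one. Thus the theorem with anomalies takes only a few lines more than Angluin's theorem, which is its case $a=0$.

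Moreover, the proof shows the separate roles of the two kinds of anomalies. The set $L\setminus H_k$ only has to be finite, so that $F$ converges. The bound $a$ is used only for $H_k\setminus L$, in the last step. Hence Theorem 2 holds, with the same proof, for learners whose final hypothesis omits any finite number of strings of the target and adds at most $a$ others.
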